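\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Succ}{\operatorname{Succ}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\ok}{\mathsf{ok}}

\begin{document}
\begin{frontmatter}
\title{Finite Memory Suffices for Regular Language Synthesis in Finite Controlled Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controlled automaton is a nondeterministic plant in which a policy observes the states and activities and selects a control action at each step. Every policy induces a language of activity words. Movaghar showed that, on finite words, finite-memory, stack-augmented, tape-augmented, and unrestricted policies form a strict hierarchy. We ask which of these resources are needed to meet a finite-state requirement. Throughout, plants are finite and policies are deterministic.

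Our main theorem concerns specifications in which every infinite execution must satisfy an $\omega$-regular property and, for finitely many $\omega$-regular sets $K_i$ and $\Psi_i$, every word of $K_i$ must label some execution in $\Psi_i$. If any policy meets such a specification, then a finite-memory policy does. In particular, every $\omega$-regular language induced by an arbitrary policy is induced on the same plant by a finite-memory policy. The same holds for regular languages of finite words. Deciding whether a policy exists is Ackermann-complete on finite words and $\Sigma^0_1$-complete on infinite words, where the memory has no computable bound.

The theorem fails when the language to be covered is itself induced by the policy. Deciding whether some policy makes one induced B\"uchi language a subset of another is $\Sigma^1_1$-hard. For one fixed plant such a policy exists, but none is computable or even hyperarithmetical.
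\end{abstract}
\end{frontmatter}

\section{Introduction}

A controller for a safety-critical system has two obligations. It must exclude the behaviors that are forbidden, and it must leave possible the behaviors that the system exists to provide. Supervisory control is therefore formulated as the problem of placing the controlled behavior between a lower and an upper language \cite{RW}.

Movaghar \cite{Mov} recently introduced Controlled Stochastic Activity Networks and interpreted their nondeterministic layer by \emph{controlled automata}. That work orders policies by their resources: no memory, finite memory, a stack, a tape, or arbitrary dependence on the history. It proves that, on finite words, each step enlarges the family of languages obtainable from some finite plant. Beyond finite memory, however, the separating languages are not regular. The hierarchy thus leaves open the question that a designer faces. When both the plant and the requirement are finite-state, can a stack, a tape, or a noncomputable rule ever be needed?

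In this paper, we show that they are never needed for prescribed regular lower and upper languages, on finite or infinite words. We also show that a noncomputable rule can be needed when the requirement compares two $\omega$-languages of the controlled plant.

\subsection{Motivation from Supervisory Control}

An upper language constrains each execution separately and leads to an ordinary finite game. A lower language constrains executions jointly, since each required word must be accepted by at least one of them. Suppose that two executions on the same word reach the same state, where one control keeps a continuation $b$ possible and another keeps $b'$ possible. A policy can preserve both continuations by treating the two executions differently. With a single execution it cannot.

The number of executions in each state therefore matters, and this number is unbounded. On infinite words there is a further obstacle. It is not enough to keep sufficiently many executions alive, because one and the same execution must satisfy the acceptance condition. Repeatedly discarding executions that look redundant may discard every accepting one.

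\subsection{Overview of the Approach}

\textbf{1. Populations.} We regard the executions on a word as a population of tokens. Ordinal labels certify the constraint on all executions and leave the populations well-quasi-ordered.

\textbf{2. Finite schemes.} Assuming that no finite controller exists, we build one infinite word in stages. Each stage selects some tokens and ensures that those descendants which make further accepting visits can never replace all of their descendants. Accepting executions on this word then contradict the well-quasi-order.

\textbf{3. Lower bounds.} Numbers of executions serve as counters that may lose value. An inclusion between two induced languages lets us remove the losses and impose a deadline on each accepting visit of a simulated machine.

\subsection{Contributions}

For finite plants and deterministic policies that observe states and activities, we prove the following.
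\begin{enumerate}
\item Finite memory suffices for an $\omega$-regular constraint on all infinite executions combined with finitely many $\omega$-regular lower bounds (Theorem~\ref{thm:main}). For regular and $\omega$-regular targets, the policy hierarchy collapses to its finite-memory level on every plant (Corollary~\ref{cor:collapse}).
\item The synthesis problem is Ackermann-complete on finite words and $\Sigma^0_1$-complete on infinite words (Theorem~\ref{thm:complexity}).
\item Enforcing an inclusion between two induced B\"uchi languages is $\Sigma^1_1$-hard, and it may require a policy that is not hyperarithmetical (Theorem~\ref{thm:inclusion}).
\end{enumerate}

\subsection{Organization of the Paper}

Section 2 reviews related work, and Section 3 defines the specifications. Section 4 proves a finiteness theorem for populations. Section 5 applies it to policy synthesis and determines the complexity. Section 6 treats inclusion between induced languages, and Section 7 concludes.

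\section{Related Work}

\subsection{Synthesis and Supervisory Control}

B\"uchi and Landweber \cite{BL} proved that finite memory suffices to make all executions satisfy an $\omega$-regular property. This is the case of Theorem~\ref{thm:main} in which the lower languages are empty. Lower and upper languages were treated by Ramadge and Wonham \cite{RW} on finite words and by Thistle and Wonham \cite{TW} on infinite words. In their setting the supervisor's decision is a function of the event word, so multiplicities of executions play no role.

\subsection{Knowledge, Opacity, and Counting of Executions}

The closest positive result known to us is due to Chatterjee and Doyen \cite{CD}. They study pure strategies in stochastic games against a less informed opponent. For reachability objectives they show that finite memory suffices and that nonelementary memory can be necessary, using the idea of counting plays that the opponent cannot distinguish. Positive reachability is witnessed by a finite prefix, whereas our witnesses are infinite executions. Explorable automata \cite{HIK} also steer several runs so that one of them accepts, but their supply of tokens is fixed in advance.

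Van der Meyden and Wilke \cite{MW} proved that synthesis from knowledge-based specifications is undecidable under hierarchical information. To our knowledge, the use of indistinguishable runs as lossy counters originates there. Synthesis for general $\forall\exists$ hyperproperties is also undecidable \cite{FHLST}. The inclusion in Section 6 is an infinite-word form of opacity, whose finite-word control problem is studied in \cite{DDM}. Our construction uses the condition that some block length recurs infinitely often, which also appears in recent work on the Borel monadic theory of the tree \cite{Borel}.

\subsection{Well-Quasi-Orders and Infinite Words}

Stopping a computation when it covers an earlier configuration is a standard method \cite{FS}, and it suffices for our finite-word upper bound. Related arguments yield finite controllers in some one-clock timed games \cite{LLPP}. Monotonicity does not by itself make B\"uchi acceptance simple: Petri nets accept $\Sigma^1_1$-complete $\omega$-languages \cite{FSk}.

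We borrow three further devices. The markings of Section 4 are a variant of the breakpoint construction \cite{MH}. The ordinal labels of Section 5 are progress measures \cite{Kla}. The simulation of a counter machine within a budget follows \cite{Mayr,Sch}.

\section{Controlled Automata and Regular Specifications}

\subsection{Model Structure}

\begin{definition}[Plant \cite{Mov}]
A \emph{plant} is a controlled automaton $\A=(Q,\Sigma,C,\delta,Q_0)$ with finite nonempty sets $Q$ of states, $\Sigma$ of activities, and $C$ of controls, transitions $\delta\subseteq Q\times\Sigma\times C\times Q$, and initial states $Q_0\subseteq Q$. Put
\begin{align*}
\Succ(q,a,c)&=\{q':(q,a,c,q')\in\delta\},\\
C(q,a)&=\{c:\Succ(q,a,c)\neq\varnothing\}.
\end{align*}
\end{definition}

An \emph{execution} is a finite or infinite path $q_0\xrightarrow{a_0,c_0}q_1\xrightarrow{a_1,c_1}\cdots$ with $q_0\in Q_0$. Its \emph{word} is $a_0a_1\cdots$. We regard infinite executions as elements of $\delta^\omega$.

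\subsection{Policy Types}

\begin{definition}[Policy]
A \emph{policy} is a function $\pi:(Q\times\Sigma)^+\to C$ whose value on a history ending in $(q,a)$ lies in $C(q,a)$ whenever that set is nonempty. An execution is \emph{under $\pi$} if $c_j=\pi((q_0,a_0)\cdots(q_j,a_j))$ for all $j$. A policy is \emph{finite-memory} if a deterministic finite transducer computes it.
\end{definition}

The stack- and tape-augmented policies of \cite{Mov} are computable, and they include the finite-memory policies. Permission to block an activity is modeled by a control that leads to a nonaccepting state without transitions.

\subsection{Languages and Specifications}

For $\Psi\subseteq\delta^\omega$, let $L^\omega_\pi(\A,\Psi)$ be the set of words of the executions under $\pi$ that belong to $\Psi$. For $F\subseteq Q$, we write $L^\omega_\pi(\A,F)$ when $\Psi$ consists of the executions that visit $F$ infinitely often. We write $L_\pi(\A,F)$ for the set of words of the finite executions under $\pi$ that end in $F$.

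\begin{definition}[Regular specification]\label{def:spec}
A \emph{regular specification} consists of $\omega$-regular sets $\Phi,\Psi_1,\dots,\Psi_r\subseteq\delta^\omega$ and $K_1,\dots,K_r\subseteq\Sigma^\omega$, where $r\geq1$. A policy $\pi$ \emph{satisfies} it if
\begin{enumerate}
\item every infinite execution under $\pi$ belongs to $\Phi$; and
\item $K_i\subseteq L^\omega_\pi(\A,\Psi_i)$ for $1\leq i\leq r$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:range}
For $\omega$-regular $K_-$ and $K_+$, the requirement $K_-\subseteq L^\omega_\pi(\A,F)\subseteq K_+$ is a regular specification. Here $\Phi$ says that an execution visiting $F$ infinitely often has its word in $K_+$. With $r=2$ one can require that every word of a prescribed language be compatible both with a secret property and with its negation.
\end{remark}

\section{Populations of Executions}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has indices $j<k$ with $x_j\leq x_k$. We use the following standard facts \cite{Hig,FS}. Every subset $Y$ of a wqo has a \emph{finite basis}, that is, a finite subset with an element below each member of $Y$. Every descending chain of downward-closed sets is eventually constant. Sets of ordinals are wqos, and so are finite products and finite disjoint unions of wqos. Finite multisets over a wqo form a wqo under injective domination.

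\subsection{Model Structure}

Fix a wqo $(X,\leq)$. A \emph{population} is a finite set of \emph{tokens}, each with a label $\lambda(v)\in X$. An \emph{embedding} of $P$ in $P'$ is an injection $\iota$ with $\lambda(v)\leq\lambda(\iota(v))$ for all $v\in P$. We say that a token lies in $G\subseteq X$ if its label does.

\begin{definition}[Branching system]
A \emph{branching system} over $X$ consists of:
\begin{itemize}
\item for each $x\in X$ and $a\in\Sigma$, a class $\Off(x,a)$ of possible \emph{offspring} populations, which contains every population that embeds in one of its members;
\item finite nonempty sets $\mathcal R_1,\dots,\mathcal R_r$ of \emph{pairs} $(G,B)$ of downward-closed subsets of $X$.
\end{itemize}
An infinite sequence of tokens \emph{satisfies} $(G,B)$ if all but finitely many lie in $G$ and infinitely many lie in $B$.
\end{definition}

\begin{definition}[Marked population]
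A \emph{type} is a finite list $\tau$ of pairs $(G_k,B_k)$. A \emph{population of type $\tau$} is a population $P$ with subsets $N_k(P)\subseteq M_k(P)\subseteq P$ for each position $k$ of the list. For two populations of the same type, write:
\begin{itemize}
\item $P\sqsubseteq P'$ if an embedding maps $M_k(P)$ into $M_k(P')$ and $N_k(P)$ into $N_k(P')$ for all $k$;
\item $P\preceq P'$ if there is a \emph{reduction}, that is, a partial surjection $\varphi:P'\rightharpoonup P$ such that $\lambda(\varphi(v))\leq\lambda(v)$ on its domain and, for all $k$,
\[
M_k(P)\subseteq\varphi(M_k(P')),\qquad N_k(P)\subseteq\varphi(N_k(P')).
\]
\end{itemize}
\end{definition}

Informally, $M_k$ contains the tokens being watched, and $N_k$ contains those that have since visited $B_k$. For each type, $\sqsubseteq$ is a wqo. The relation $\preceq$ is transitive and contains $\sqsubseteq$. A reduction may merge several tokens into one that inherits the marks of all of them.

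\subsection{Model Behavior}

\begin{definition}[Step]
An \emph{$a$-step} between populations $P$ and $P'$ of the same type is a relation $R\subseteq P\times P'$ such that $R(P)=P'$, $R(v)\in\Off(\lambda(v),a)$ for every $v\in P$, and, for every $k$,
\begin{equation}\label{eq:marks}
M_k(P')\subseteq R(M_k(P))\cap G_k,\qquad
N_k(P')\subseteq R(N_k(P))\cup B_k.
\end{equation}
\end{definition}

If $\varphi$ is a reduction from $P'$ to $P''$, then $\varphi\circ R$ is an $a$-step from $P$ to $P''$. Indeed, $\varphi(R(v))$ embeds in $R(v)$ by a choice of preimages, and \eqref{eq:marks} is preserved because $G_k$ and $B_k$ are downward closed.

\begin{definition}[Scheme]
A \emph{scheme} of type $\tau$ is a directed graph in which each node $s$ carries a population $P_s$ of type $\tau$. A node is either an \emph{exit}, with no outgoing edges, or has exactly one outgoing edge for each $a\in\Sigma$, which carries an $a$-step.

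A \emph{thread} along a path chooses one token at each position, with consecutive tokens related by the steps. The scheme is \emph{winning} if, for every infinite path and every $i\leq r$, some thread along the path satisfies a pair in $\mathcal R_i$.
\end{definition}

Since $R(P)=P'$ in every step, threads extend backward. The winning condition therefore depends only on the tail of a path.

Call a class $U$ of populations of type $\tau$ \emph{closed} if it is upward closed under $\preceq$. Let $W(U)$ consist of all $P$ such that $P_s\preceq P$ for some node $s$ of a \emph{finite} winning scheme whose exits carry members of $U$.

\begin{lemma}\label{lem:W}
Let $U$ be a closed class of type $\tau$.
\begin{enumerate}
\item[(a)] $U\subseteq W(U)$.
\item[(b)] If for every $a\in\Sigma$ there is an $a$-step from $P$ to a member of $W(U)$, then $P\in W(U)$.
\item[(c)] Let $U'$ be a closed class of a type extending $\tau$, containing every population whose restriction to $\tau$ is in $U$. Then $W(U')$ contains every population whose restriction is in $W(U)$.
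\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use a single exit. For (b), take the disjoint union of the finitely many witnessing schemes, add a node carrying $P$, and compose the given steps with the witnessing reductions. For (c), give every node of a witnessing scheme empty additional marks.
\end{proof}

\subsection{Finite Winning Schemes}

Fix a type $\tau$ and pairs $(G_i,B_i)\in\mathcal R_i$ for $1\leq i\leq r$, and append these pairs to $\tau$. We write a population of the longer type as $(P,M,N)$, where $P$ has type $\tau$ and $M=(M_1,\dots,M_r)$ and $N=(N_1,\dots,N_r)$ are the new marks.

\begin{lemma}[Gluing]\label{lem:glue}
Let $U$ be a closed class of type $\tau$. Let $Y$ be a set of populations $(P,M,\varnothing)$ in which every $M_i$ is nonempty. Define the closed class
\[
U_Y=\{(P,M,N): P\in U,\text{ or }y\preceq(P,N,\varnothing)\text{ for some }y\in Y\}.
\]
If $Y\subseteq W(U_Y)$, then $P\in W(U)$ for every $(P,M,\varnothing)\in Y$.
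\end{lemma}

\begin{proof}
Let $y_1,\dots,y_p$ be a finite $\sqsubseteq$-basis of $Y$. Choose disjoint finite winning schemes $S_j$ with exits in $U_Y$ and nodes $s_j$ such that $P_{s_j}\preceq y_j$. The new $N$-marks at $s_j$ are empty.

Call an exit \emph{internal} if its restriction to $\tau$ is not in $U$. If an internal exit $e$ carries $(P,M,N)$, then
\[
P_{s_j}\preceq y_j\preceq(P,N,\varnothing)
\]
for some $j$. In particular every $N_i$ is nonempty, so none of the nodes $s_1,\dots,s_p$ is an internal exit. Let $\varphi_e$ be the composite reduction. Redirect each edge entering $e$ to $s_j$, composing its step with $\varphi_e$. Then delete the internal exits and erase the new marks. This gives a finite scheme of type $\tau$ with exits in $U$. Since every member of $Y$ lies above some $P_{s_j}$, it remains to show that this scheme is winning.

An infinite path with finitely many redirected edges has a tail in one $S_j$, and hence has the required threads. Otherwise, cut the path after each redirected edge. Every piece after the first starts at some $s_j$ and follows $S_j$. Its last edge originally entered an internal exit $e$ and now enters some $s_{j'}$.

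Fix $i$, and trace a token of $N_i(P_e)$ backward along the piece using \eqref{eq:marks}. While the current token is not in $B_i$, pass to a parent in $N_i$. Since $N_i(P_{s_j})$ is empty, a token in $B_i$ is met before the start is reached. From then on pass to parents in $M_i$. We obtain a thread that starts in $M_i(P_{s_j})$ and, after its first token, stays in $G_i$ and visits $B_i$.

Thus $M_i(P_{s_j})$ is nonempty. Moreover, $M_i(P_{s_{j'}})\subseteq\varphi_e(N_i(P_e))$, and $G_i$ and $B_i$ are downward closed. Hence every token of $M_i(P_{s_{j'}})$ ends such a thread along the redirected piece. K\"onig's lemma, applied to the finite nonempty sets $M_i$ at the cuts, gives an infinite thread satisfying $(G_i,B_i)$.
\end{proof}

\begin{theorem}[Finite schemes]\label{thm:scheme}
Suppose that a node of a possibly infinite winning scheme of empty type and without exits carries $P$. Then a node of a finite such scheme carries some $P'\preceq P$.
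\end{theorem}

\begin{proof}
Unfold the scheme from the given node. This gives populations $P_u$ for $u\in\Sigma^*$, with $P_\varepsilon=P$ and an $a$-step from $P_u$ to $P_{ua}$. Suppose, for a contradiction, that $P\notin W(\varnothing)$.

\emph{Construction of a word.} At stage $n$ we have a word $u_n$, a type $\tau_n$, and a closed class $U_n$ of that type. For every $u\in u_n\Sigma^*$ we also have a marking $P^n_u$ of $P_u$ of type $\tau_n$. We maintain that the steps of the unfolding satisfy \eqref{eq:marks} for these markings, and that $u_n$ belongs to
\[
T_n=\{u\in u_n\Sigma^*:P^n_u\notin W(U_n)\}.
\]
Initially $u_0=\varepsilon$, the type is empty, and $U_0=\varnothing$. By Lemma~\ref{lem:W}(b), the set $T_n^+=T_n\setminus\{u_n\}$ is nonempty. We shall choose $u_{n+1}$ in it.

A \emph{task} consists of a word $z$, tokens $v_1,\dots,v_r\in P_z$, and pairs $(G_i,B_i)\in\mathcal R_i$. Each $z$ has finitely many tasks, and it has at least one because the scheme is winning. At stage $n$ we treat a previously untreated task whose word $z$ is a shortest possible prefix of $u_n$. There is one, since the tasks with $z=u_n$ are untreated. For $u\in z\Sigma^*$, let $D_i(u)$ be the set of tokens of $P_u$ reached from $v_i$ by a thread that stays in $G_i$ after its first token. Write $D(u)=(D_1(u),\dots,D_r(u))$.

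\emph{Case 1: $D_i(u)=\varnothing$ for some $i$ and some $u\in T_n^+$.} Put $u_{n+1}=u$ and keep the type, the markings, and the closed class.

\emph{Case 2: otherwise.} Append the task's pairs to $\tau_n$, and put
\[
Y=\{(P^n_u,D(u),\varnothing):u\in T_n^+\},\qquad U_{n+1}=(U_n)_Y.
\]
By Lemma~\ref{lem:glue}, some member of $Y$ is not in $W(U_{n+1})$. Let $u_{n+1}\in T_n^+$ be a word that gives this member. For $u\in u_{n+1}\Sigma^*$, put $P^{n+1}_u=(P^n_u,D(u),N(u))$. Here $N_i(u)$ consists of the tokens reached by a thread as in the definition of $D_i(u)$ that also visits $B_i$ at a time later than $|u_{n+1}|$. These markings satisfy \eqref{eq:marks}, and $N(u_{n+1})=\varnothing$.

In both cases $u_{n+1}\in T_{n+1}\subseteq T_n^+$, where Case 2 uses Lemma~\ref{lem:W}(c). The words $u_n$ converge to an infinite word $w$. Every task whose word is a prefix of $w$ is treated, and
\begin{equation}\label{eq:nested}
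u_m\in T_{n+1}\subseteq T_n^+\qquad\text{whenever }m>n.
\end{equation}

\emph{Stabilization of the descendants.} For each $i$, choose a thread $t^i_0t^i_1\cdots$ along $w$ that satisfies a pair $(G_i,B_i)\in\mathcal R_i$. Choose $k_0$ such that $t^i_k$ lies in $G_i$ for all $i$ and all $k\geq k_0$. For $k\geq k_0$, let $D^k_i(u)$ denote the sets $D_i(u)$ of the task formed by $t^1_k,\dots,t^r_k$ and these pairs. Then $D^{k+1}_i(u)\subseteq D^k_i(u)$ for every prefix $u$ of $w$ of length greater than $k$.

Fix a nonprincipal ultrafilter on $\mathbb N$. Say that a statement holds for \emph{most} $m$ if the set on which it holds belongs to the ultrafilter. Let $E^k$ be the set of triples $(i,x,\ell)\in\{1,\dots,r\}\times X\times\mathbb N$ such that, for most $m$, the set $D^k_i(u_m)$ has at least $\ell$ tokens with label $\geq x$. With the first coordinate ordered by equality, the sets $E^k$ form a descending chain of downward-closed subsets of a wqo. Fix $k$ such that $E^{k'}=E^k$ for all $k'\geq k$.

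The task at time $k$ is treated at some stage $n$. Case 1 does not occur there, since $D^k_i(u_{n+1})$ contains a token of the $i$th thread. Let $Y$ and $N$ be as in Case 2 of that stage. Choose $k'\geq k$ such that, for each $i$, the $i$th thread visits $B_i$ at a time in $(|u_{n+1}|,k']$. For all large $m$,
\begin{equation}\label{eq:flag}
D^{k'}_i(u_m)\subseteq N_i(u_m)\subseteq D^k_i(u_m).
\end{equation}

\emph{The contradiction.} By \eqref{eq:nested}, $(P^n_{u_m},D^k(u_m),\varnothing)\in Y$ for $m>n$. Hence one member $y$ of a finite $\sqsubseteq$-basis of $Y$ embeds in this population for most $m$. Put $\ell=(r+1)|y|$. Since $E^k=E^{k'}$, the following also holds for most $m$: for each $i$ and each label $x$ occurring in $y$, the numbers of tokens with label $\geq x$ in $D^k_i(u_m)$ and in $D^{k'}_i(u_m)$ are equal or are both at least $\ell$. Fix $m>n$ with these two properties and \eqref{eq:flag}, and let $\iota$ be the embedding.

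Define a partial map $\varphi$ from $P_{u_m}$ onto $y$, starting with $\varphi(\iota(v))=v$ for all $v\in y$. Consider in turn each $(i,v)$ such that $v\in M_i(y)$ and $\iota(v)\notin D^{k'}_i(u_m)$. Since $\iota(v)\in D^k_i(u_m)$, the two numbers for $x=\lambda(v)$ differ. So $D^{k'}_i(u_m)$ has at least $\ell$ tokens with label $\geq\lambda(v)$. Fewer than $\ell$ tokens have been used so far. Choose an unused one and map it to $v$.

The map $\varphi$ covers the marks of type $\tau_n$ because $\iota$ preserves them. By construction and \eqref{eq:flag}, $M_i(y)\subseteq\varphi(N_i(u_m))$ for every new mark. Therefore $y\preceq(P^n_{u_m},N(u_m),\varnothing)$, and so $P^{n+1}_{u_m}\in U_{n+1}\subseteq W(U_{n+1})$. This contradicts \eqref{eq:nested}.
\end{proof}

\section{Policy Synthesis for Regular Specifications}

\subsection{Controlled Automata on Infinite Words}

\begin{theorem}[Finite memory suffices]\label{thm:main}
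If some policy for a finite plant satisfies a regular specification, then a finite-memory policy for the same plant satisfies it.
\end{theorem}

\begin{proof}
Let $\pi$ satisfy the specification. By McNaughton's theorem and a product construction \cite{Tho}, there is a complete deterministic automaton $\mathcal D$ over $\delta$ with $r$ Rabin conditions that recognize $\Psi_1,\dots,\Psi_r$. We write a Rabin condition as a nonempty set of pairs $(G,B)$, one of which must be satisfied. Similarly, let $\mathcal E$ be a complete deterministic automaton over $\Sigma$ with Rabin conditions for the complements of $K_1,\dots,K_r$. Let $\mathcal B$ be a nondeterministic B\"uchi automaton for the complement of $\Phi$.

\emph{Labels.} Consider the graph of all $(h,b)$, where $h$ is a finite execution under $\pi$ and $\mathcal B$ can reach state $b$ on $h$. An edge extends $h$ by one transition and moves $\mathcal B$ accordingly. Say that $(h',b')$ is \emph{below} $(h,b)$ if $b'$ is accepting and a nonempty path leads from $(h,b)$ to $(h',b')$. This relation is well founded, because every infinite execution under $\pi$ is in $\Phi$. Let $f_h(b)$ be the ordinal rank of $(h,b)$. Ranks do not increase along edges, and they decrease strictly on edges into accepting states.

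Label $h$ by $\lambda(h)=(q,d,f_h)$, where $q$ is its last state and $d$ is the state of $\mathcal D$ after $h$. Let $X_0$ be the set of these labels. Put $(q,d,f)\leq(q',d',f')$ if $q=q'$, $d=d'$, the partial functions $f$ and $f'$ have the same domain, and $f\leq f'$ pointwise. Let $X$ be the disjoint union of $X_0$ and the state set of $\mathcal E$, the latter ordered by equality. Then $X$ is a wqo.

\emph{The branching system.} For $t=(q,a,c,q')\in\delta$ and labels in $X_0$, write $(q,d,f)\xrightarrow{t}(q',d',f')$ if:
\begin{itemize}
\item $d'$ is the $t$-successor of $d$; and
\item for every transition $b\xrightarrow{t}b'$ of $\mathcal B$ with $f(b)$ defined, $f'(b')$ is defined and $f'(b')\leq f(b)$, strictly if $b'$ is accepting.
\end{itemize}
This relation is preserved when its target is lowered.

An \emph{$a$-move} at $x=(q,d,f)$ consists of a control $c\in C(q,a)$ and labels $x_{q'}\in X_0$, one for each $q'\in\Succ(q,a,c)$, with $x\xrightarrow{(q,a,c,q')}x_{q'}$. If $C(q,a)\neq\varnothing$, an $a$-move at $x$ exists: follow $\pi$ after an execution labeled $x$. Let $\Off(x,a)$ consist of the empty population and the populations that embed in the family $(x_{q'})$ of some $a$-move. For a state of $\mathcal E$, the offspring is empty or is one token labeled by its $a$-successor. Let $\mathcal R_i$ consist of the pairs of the $i$th conditions of $\mathcal D$ and $\mathcal E$, viewed as pairs of subsets of $X$.

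Let $P_u$ contain the executions under $\pi$ with word $u$, together with one token for the state of $\mathcal E$ after $u$. With the steps given by extension, these populations form a scheme on $\Sigma^*$ without exits. It is winning. If $w\in K_i$, an execution in $\Psi_i$ supplies the $i$th thread, and otherwise the run of $\mathcal E$ does. Theorem~\ref{thm:scheme} gives a finite winning scheme without exits and a node $s_0$ with $P_{s_0}\preceq P_\varepsilon$.

\emph{The controller.} Fix a finite basis $Z$ of $X_0$. A \emph{mode} is an element of $Z$, or a node of the finite scheme together with one of its tokens labeled in $X_0$. The controller keeps a mode whose label has the current plant state.

In an initial state $q_0$, it takes the token of $P_{s_0}$ with plant state $q_0$, if there is one. There is at most one, because $P_{s_0}\preceq P_\varepsilon$. Otherwise it takes an element of $Z$ below $\lambda(q_0)$.

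Suppose that activity $a$ occurs in state $q$, with $C(q,a)\neq\varnothing$. In mode $(s,v)$, let $R$ be the step on the $a$-edge from $s$. The controller uses a fixed $a$-move at $\lambda(v)$ in whose family $R(v)$ embeds, and issues the control of that move. The tokens of $R(v)$ have distinct plant states. If the plant moves to $q'$, the next mode is the token of $R(v)$ with plant state $q'$, if there is one. Otherwise it is an element of $Z$ below $x_{q'}$. In a mode from $Z$, the controller uses any fixed $a$-move and passes to an element of $Z$ below $x_{q'}$.

The previous mode, the previous activity, and the newly observed state determine the current mode. With arbitrary admissible choices on infeasible histories, this defines a finite-memory policy $\pi'$.

\emph{Correctness.} Along an infinite execution $t_0t_1\cdots$ under $\pi'$, the labels of the modes satisfy $x_0\xrightarrow{t_0}x_1\xrightarrow{t_1}\cdots$. The rank function of $x_0$ is defined on all initial states of $\mathcal B$. An accepting run of $\mathcal B$ would thus give an infinite descending sequence of ordinals. Hence the execution is in $\Phi$.

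Let $w\in K_i$, and follow $w$ from $s_0$. Some thread along this path satisfies a pair in $\mathcal R_i$. A thread labeled by states of $\mathcal E$ is the run of $\mathcal E$ on $w$, which satisfies no such pair. The thread is therefore labeled in $X_0$. By construction it is the sequence of modes of an execution under $\pi'$ with word $w$. Its labels record the run of $\mathcal D$, so this execution is in $\Psi_i$.
\end{proof}

\subsection{Controlled Automata on Finite Words}

We use the complexity class Ackermann, with primitive recursive reductions \cite{Schmitz}.

\begin{proposition}\label{prop:finite}
Let $\A$ be a finite plant, let $F\subseteq Q$, and let $K_-,K_+\subseteq\Sigma^*$ be given by finite automata. If some policy satisfies $K_-\subseteq L_\pi(\A,F)\subseteq K_+$, then a finite-memory policy does. Deciding whether one exists is in Ackermann.
\end{proposition}

\begin{proof}
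Take the product of $\A$ with one complete deterministic automaton that tracks both languages. Call a product state \emph{bad} if its plant state is in $F$ and the word read is not in $K_+$. Compute the largest set $Z$ of states that are not bad and have, for every activity with an admissible control, an admissible control whose successors all lie in $Z$. The states reached under any policy with $L_\pi(\A,F)\subseteq K_+$ form such a set. We may thus reject unless all initial states are in $Z$, and keep only the controls that stay in $Z$. The upper bound then holds automatically.

Consider the game with positions $(d,x)$, where $d$ is the state of the deterministic automaton and $x\in\mathbb N^Z$ counts the executions on the current word by their last state. The opponent chooses an activity, and the controller chooses a control for each execution. The controller loses if the word is in $K_-$ and no execution ends in $F$. Distinct executions have distinct histories, so winning strategies correspond to the required policies.

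Stop a play, as a win for the controller, when it reaches $(d,x')$ after a position $(d,x)$ with $x\leq x'$, without an earlier loss. The truncated game tree is finite by the lemmas of Dickson and K\"onig. A winning strategy in the full game wins the truncated game. Conversely, take a winning strategy in the truncated game. At a leaf, retain executions with multiplicities $x$, resume from the earlier position, and let the other executions follow a memoryless rule within $Z$. This policy wins. It has finite memory, since a retained execution needs only a node of the finite tree and its own index there.

After $t$ steps the entries of $x$ are at most $|Z|^{t+1}$. The length of a sequence with no increasing pair in a finite union of copies of $\mathbb N^n$, whose growth is controlled by a fixed primitive recursive function, is at most Ackermannian in the dimension, the number of copies, and the initial size \cite{FFSS}. The truncated game can therefore be solved in Ackermannian time.
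\end{proof}

Following \cite{Mov}, for a plant with a fixed accepting set, let $\mathcal L_{\mathrm F}(\A)$ and $\mathcal L_{\mathrm H}(\A)$ be the families of languages induced by finite-memory and by arbitrary policies. The superscript $\omega$ denotes B\"uchi acceptance.

\begin{corollary}[Collapse of the policy hierarchy]\label{cor:collapse}
For every finite plant,
\[
\mathcal L_{\mathrm H}(\A)\cap\mathrm{REG}=\mathcal L_{\mathrm F}(\A),\qquad
\mathcal L^\omega_{\mathrm H}(\A)\cap\omega\text{-}\mathrm{REG}=\mathcal L^\omega_{\mathrm F}(\A).
\]
\end{corollary}

\begin{proof}
Finite-memory policies induce regular and $\omega$-regular languages, by a product construction. For the converse inclusions, take $K_-=K_+$ in Proposition~\ref{prop:finite} and in Remark~\ref{rem:range}, and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Complexity of Synthesis}

A \emph{reset machine} has finitely many counters and a finite set $\Delta$ of instructions. Each instruction increments, decrements, or resets one counter, or does nothing. There is an initial instruction $e_0$, and each $e\in\Delta$ has a nonempty set $\operatorname{next}(e)$ of successors. A \emph{run} starts at $e_0$ with all counters zero, follows $\operatorname{next}$, and never decrements a zero counter. A dead end is represented by decrementing a counter that is always zero.

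For a reset machine $\mathcal S$, define a plant $\A_{\mathcal S}$ over the alphabet $\Delta$. Its states are the instructions, a state $\langle k\rangle$ for each counter $k$, and two states $\ok$ and $\top$. The initial states are $e_0$ and $\ok$. The transitions are as follows.
\begin{itemize}
\item In state $e$ on letter $e$, the control chooses $e'\in\operatorname{next}(e)$. The successors are $e'$, also $\langle k\rangle$ if $e$ increments $k$, and also $\ok$ if $e$ is not a decrement. On any other letter, $e$ moves to $\top$.
\item On a decrement of $k$, the control in $\langle k\rangle$ chooses between staying and \emph{paying}, which leads to $\ok$. On a reset of $k$, state $\langle k\rangle$ has no transition. On other letters it stays.
\item State $\ok$ has no transitions, and $\top$ loops on every letter.
\end{itemize}
Under a given policy, at most one execution on each word ends in an instruction state. We call it the \emph{announcer}. A word \emph{conforms} if each of its letters is the instruction announced before it.

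\begin{lemma}\label{lem:reset}
Let $u$ be a finite conforming word. If after every prefix of $u$ some execution is in $\ok$, then $u$ is a run of $\mathcal S$. The converse holds if, at each decrement of a counter $k$, exactly the execution that has been longest in $\langle k\rangle$ pays.
\end{lemma}

\begin{proof}
The number of executions in $\langle k\rangle$ rises by one at an increment, becomes zero at a reset, and falls by the number of payers at a decrement. After a decrement, $\ok$ is present exactly when some execution pays. By induction, the number of executions in $\langle k\rangle$ is at most the value of $k$ in the first case, so no zero counter is decremented. In the second case it equals that value, so a payer is always available.
\end{proof}

A policy can implement this payment rule, since it depends only on the word and on the time at which the execution entered $\langle k\rangle$.

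We simulate a machine with counters $1,2$ and zero tests by a reset machine with an additional \emph{budget} counter $0$:
\begin{itemize}
\item an increment of $k$ becomes a decrement of $0$ followed by an increment of $k$;
\item a decrement of $k$ becomes a decrement of $k$ followed by an increment of $0$;
\item a successful zero test of $k$ becomes a reset of $k$.
\end{itemize}
A simulated step preserves the \emph{total} of the three counters unless it resets a nonzero counter, in which case the total falls. Thus a simulation that starts with counters $1,2$ at zero and preserves the total is a true computation.

\begin{theorem}[Complexity]\label{thm:complexity}
For finite plants and specifications given by automata:
\begin{enumerate}
\item the problem of Proposition~\ref{prop:finite} is Ackermann-complete, and the memory needed has no primitive recursive bound in the input size;
\item satisfiability of a regular specification is $\Sigma^0_1$-complete, and the memory needed has no computable bound in the input size.
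\end{enumerate}
The lower bounds already hold for the requirements $L_\pi(\A,F)=\Sigma^*$ and $L^\omega_\pi(\A,F)=\Sigma^\omega$, respectively.
\end{theorem}

\begin{proof}
(1) Give $\A_{\mathcal S}$ the accepting set $\{\ok,\top\}$. Every nonconforming word is accepted through $\top$. By Lemma~\ref{lem:reset}, some policy accepts all words exactly when $\mathcal S$ has an infinite run. Deciding this is Ackermann-hard \cite{Sch}, and Proposition~\ref{prop:finite} gives the upper bound.

(2) Whether a given finite-memory policy satisfies a regular specification is decidable by inclusion tests for B\"uchi automata. By Theorem~\ref{thm:main}, the problem is therefore in $\Sigma^0_1$.

For hardness, let $\mathcal M$ be a deterministic two-counter machine started with zero counters. Let $\mathcal S$ first increment counter $0$ any number of times and then repeat the following pass: reset counters $1,2$, simulate $\mathcal M$ until it halts, and execute a special instruction $e_*$. If $\mathcal M$ halts, a large enough budget gives a run with infinitely many occurrences of $e_*$. Conversely, on such a run the total at the ends of passes is nonincreasing. Some pass preserves it, and that pass is a halting computation of $\mathcal M$.

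Add to $\A_{\mathcal S}$ a letter $\$$ on which $\ok$ and $\top$ move to $\top$ and no other state has a transition. Take the B\"uchi set $\{e_*,\top\}$. A word that deviates from the announcements before any $\$$ is accepted. A word in which a conforming prefix is followed by $\$$ is accepted exactly when $\ok$ is present after that prefix. The infinite conforming word is accepted exactly when it contains $e_*$ infinitely often. By Lemma~\ref{lem:reset}, some policy accepts all infinite words exactly when $\mathcal M$ halts.

In each case, a memory bound of the excluded kind would let us test all controllers up to that size, contradicting the hardness result.
\end{proof}

\section{Inclusion between Policy-Induced Languages}

The lower languages in Definition~\ref{def:spec} are prescribed. We now consider, for two sets $F_1,F_2\subseteq Q$, the requirement
\begin{equation}\label{eq:incl}
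L^\omega_\pi(\A,F_1)\subseteq L^\omega_\pi(\A,F_2).
\end{equation}
It says that whenever an execution satisfies the first B\"uchi condition, an observer who knows the policy and sees the activities cannot rule out the second.

\subsection{Model Structure}

Let $\mathcal M$ be a nondeterministic two-counter machine, started with zero counters, that has one distinguished transition. A computation is \emph{recurring} if it uses that transition infinitely often.

We build a reset machine $\mathcal S$ that works in \emph{rounds}. A round begins with loops that move units from counters $1,2$ to counter $0$, followed by resets of counters $1,2$. It then simulates $\mathcal M$ from its initial location in \emph{slots} numbered $1,2,\dots$. A slot consists of:
\begin{enumerate}
\item an instruction $\mathsf{open}$, which does nothing;
\item an optional instruction $\mathsf{refill}$, which increments counter $0$;
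\item the simulation of one transition of $\mathcal M$;
\item one of three \emph{closing} instructions $+$, $\#$, and $!$, which do nothing.
\end{enumerate}
After $+$ the next slot begins, and after $\#$ or $!$ a new round begins. A slot is \emph{distinguished} if it simulates the distinguished transition.

Take $\A_{\mathcal S}$ with the letter $\$$ as in the preceding proof, and make one change. The announcer has a single state for the three closing instructions and follows whichever is read, so all three conform. Next add an initial state for a \emph{source}. At every $\#$ or $!$, the source both continues and branches into a new \emph{agent}. Number the agents $1,2,\dots$ in order of creation. On the letter $\mathsf{open}$, the control of an agent may \emph{claim} the slot, at most once per round. The source and the agents have no other choices or branching.

When a slot is closed, the following events are recorded for one step.
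\begin{itemize}
\item An agent \emph{hits} if it claimed this slot and the closing letter is $!$.
\item An agent is \emph{exposed} if the closing letter is $!$, it claimed an earlier slot of this round, and no slot strictly between the two is distinguished. The source is exposed by the same rule, as if it had claimed a slot $0$.
\item An agent is also \emph{exposed} if it claimed this slot and the slot contains $\mathsf{refill}$.
\end{itemize}
Finitely many states suffice to record these events. On $\$$, agents have no transition, and the source moves to a state $\bot$ that loops on every letter. Let $F_1$ consist of $\bot$ and the states that record an exposure. Let $F_2$ consist of $\top$ and the states that record a hit. Call the resulting plant $\A_{\mathcal M}$.

\subsection{Model Behavior}

\begin{lemma}\label{lem:complete}
If $\mathcal M$ has a recurring computation, then some policy for $\A_{\mathcal M}$ satisfies \eqref{eq:incl}.
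\end{lemma}

\begin{proof}
Fix a recurring computation. In every round, let the announcer move all units to counter $0$ and then follow this computation. Let it use $\mathsf{refill}$ in slot $n$ exactly the first time a slot numbered $n$ is opened. Before the $n$th simulated transition, the total is then at least $n$, while counters $1,2$ sum to at most $n-1$. Hence every conforming word is a run. Use the payment rule of Lemma~\ref{lem:reset}, and let agent $n$ claim slot $n$ whenever it is opened.

Every word that deviates or contains $\$$ has an execution that reaches $\top$. Consider an infinite conforming word in $L^\omega_\pi(\A_{\mathcal M},F_1)$. Some agent $n$ is exposed infinitely often, where $n=0$ stands for the source. At most one of these exposures is due to $\mathsf{refill}$. Let $n^*>n$ be the index of the next distinguished transition of the computation. Infinitely many rounds end with $!$ in a slot numbered in $(n,n^*]$. One number $n'$ occurs infinitely often, so agent $n'$ hits infinitely often.
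\end{proof}

\begin{lemma}\label{lem:sound}
If a policy $\pi$ for $\A_{\mathcal M}$ satisfies \eqref{eq:incl}, then $\mathcal M$ has a recurring computation that is arithmetical in $\pi$.
\end{lemma}

\begin{proof}
If $u$ conforms, then $u\$^\omega$ is accepted for $F_1$ through $\bot$. By \eqref{eq:incl}, $\ok$ is present after $u$. By Lemma~\ref{lem:reset}, every conforming word is a run. In particular the transfer loops terminate, so every sequence of closing letters determines a conforming word. We use only conforming words below, and on these $\top$ is never reached.

\emph{Stopping exposures.} Let $u$ consist of complete rounds. Call an extension of $u$ by complete rounds \emph{$m$-safe} if none of the agents $1,\dots,m$ hits in the added rounds. We claim that for every $u$ and $m$ there are an $m$-safe extension $u'$ of $u$ and a number $m'>m$ such that no $m'$-safe extension of $u'$ exposes the source or any of the agents $1,\dots,m$ in its added rounds.

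Otherwise, for $m'=m+1,m+2,\dots$ in turn, we could append an $m'$-safe extension with such an exposure. On the limit word, every agent would hit only finitely often, while one of $m+1$ fixed executions would be exposed infinitely often. This contradicts \eqref{eq:incl}.

Start with $u_0=\varepsilon$ and $m_0=0$, and apply the claim repeatedly to obtain $(u_j,m_j)$ for $j\geq1$.

\emph{Deadlines.} Fix $j\geq1$, and let $u$ extend $u_j$ by any number of rounds closed with $\#$. Then $u$ is an $m_i$-safe extension of $u_i$ for every $i\leq j$. Consider the round after $u$, continued indefinitely with $+$. We show by induction on $i\leq j$ that it has an $i$th distinguished slot, and that every slot up to and including this one is claimed by one of the agents $1,\dots,m_i$.

For $i=1$, let $p=0$ and let $\alpha$ be the source. For $i>1$, let $p$ be the $(i-1)$th distinguished slot and let $\alpha$ be one of the agents $1,\dots,m_{i-1}$ that claims it. Let $n>p$ be a slot with no distinguished slot strictly between $p$ and $n$. Suppose that none of the agents $1,\dots,m_i$ claims $n$. Claims are made before the closing letter is read. Closing slot $n$ with $!$ therefore gives an $m_i$-safe extension of $u_i$ that exposes $\alpha$, contrary to the choice of $(u_i,m_i)$. So every such slot is claimed by one of these agents. Since each agent claims at most one slot, the $i$th distinguished slot exists and has number at most $m_i$. This completes the induction.

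\emph{Removing the losses.} Continue $u_j$ forever by rounds that are closed with $\#$ at their $j$th distinguished slot. No agent hits in these rounds, so by \eqref{eq:incl} each agent is exposed only finitely often. Every slot in these rounds is claimed by one of the agents $1,\dots,m_j$. Hence only finitely many slots contain $\mathsf{refill}$. After the last of them, the total at the ends of rounds is nonincreasing, so some round preserves it. That round gives a true computation of length between $j$ and $m_j$ whose $i$th distinguished transition occurs by step $m_i$, for every $i\leq j$.

Consider the finite computations that, for each $m_i$ not exceeding their length, have at least $i$ distinguished transitions among their first $m_i$ steps. They form a finitely branching tree, which we have just shown to be infinite. By K\"onig's lemma it has an infinite branch, and every such branch is recurring.

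Finally, the condition defining $(u_j,m_j)$ is $\Pi^0_1$ in $\pi$. The sequence can thus be chosen computable in the Turing jump of $\pi$. One further jump computes an infinite branch of the tree.
\end{proof}

\subsection{Policy Types}

\begin{theorem}[Noncomputable policies can be necessary]\label{thm:inclusion}
Deciding whether a finite plant with two B\"uchi sets has a policy satisfying \eqref{eq:incl} is $\Sigma^1_1$-hard. Moreover, there is a finite plant with two B\"uchi sets for which some policy satisfies \eqref{eq:incl} but no hyperarithmetical policy does. In particular, no finite-memory, stack-augmented, or tape-augmented policy does.
\end{theorem}

\begin{proof}
Given a recursive tree $T\subseteq\mathbb N^*$, construct a two-counter machine $\mathcal M$ that guesses a sequence entry by entry. After each entry it checks that the sequence is in $T$. It takes the distinguished transition if so, and blocks otherwise. Every infinite branch of $T$ gives a recurring computation, and every recurring computation computes an infinite branch.

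By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $\A_{\mathcal M}$ has a policy satisfying \eqref{eq:incl} exactly when $T$ has an infinite branch. By results of Kleene, this property is $\Sigma^1_1$-complete, and some recursive tree has an infinite branch but no hyperarithmetical one \cite[Chapter 16]{Rog}. For that tree, Lemma~\ref{lem:sound} excludes a hyperarithmetical policy.
\end{proof}

\section{Conclusion}

For finite controlled automata and deterministic, fully observing policies, resources beyond finite memory never help to meet prescribed regular lower and upper bounds. Searching through finite controllers is therefore a complete synthesis procedure, although on infinite words no computable bound tells us when to stop. These results apply to every controlled activity network with finitely many reachable stable markings, through the semantics of \cite{Mov}. When the lower language is instead induced by the policy, even computable controllers are insufficient.

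We have made no claim about probabilistic acceptance, stochastic timing, or policies that observe only part of the state. The exact degree of the inclusion problem of Section 6 also remains to be determined.

\end{document}
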